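\documentclass[11pt]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Rem}{\mathcal{R}}

\begin{document}

\title{When does the metric spatial depth determine the distribution?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
The metric spatial depth extends the classical spatial depth to data in a general metric space. We ask whether it determines the underlying distribution, as the classical spatial depth was recently shown to do. We prove that it does in $L_p[0,1]$ for every $1 \le p < \infty$, $p \neq 2$, for all Borel probability distributions and without moment assumptions. In contrast, on every sphere of dimension at least two with the arc length distance, we construct two different positive real-analytic densities with identical depth functions. The property also fails on the tree formed by three half-lines, so non-positive curvature does not guarantee it. On spheres, it is restored by using the chordal distance. We draw consequences for depth-based testing and classification.
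\end{abstract}

\textbf{Keywords}: Characterization property, Directional data, Functional data, Object data, Statistical depth

\section{Introduction}\label{sec:intro}

This work studies whether information is lost when a distribution on a metric space $(\X, d)$ is replaced by its depth function. A depth $D(\mu; P)$ orders the points $\mu \in \X$ from central to outlying, and methods such as depth-depth (DD) classification \citep{li2012} see a population $P$ only through this function. We say that $D$ has the \textit{characterization property} on $(\X, d)$ if, for all Borel probability distributions $P, Q$ on $\X$,
\begin{align*}
    D(\mu; P) = D(\mu; Q) \mbox{ for all } \mu \in \X \quad \mbox{implies} \quad P = Q.
\end{align*}

In linear spaces, this is a classical question of depth theory. The half-space depth determines empirical distributions \citep{struyf1999}, but not general ones \citep{nagy2021}. Certain depths that are linear in $P$ are kernel mean embeddings and inherit the property from the kernel \citep{wynne2025}. \cite{koltchinskii1997} proved that the vector field $\mu \mapsto \E\{\mathrm{sgn}(X - \mu)\}$ determines the law of $X$ in $\R^n$, where $\mathrm{sgn}(x) = x/\|x\|$ and $\mathrm{sgn}(0) = 0$. The spatial depth \citep{chaudhuri1996, vardi2000} retains only the length of this field, and its characterization property was established only recently, by \cite{gonzalez2026}.

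Several depths are now available for object data, see \cite{dai2023, geenens2023, louvet2026}. Our subject is the \textit{metric spatial depth} of \cite{virta2023},
\begin{align}\label{eq:depth}
    D(\mu; P) := 1 - \E\{ C(X_1, X_2; \mu) \},
\end{align}
where $X_1, X_2 \sim P$ are independent and
\begin{align*}
    C(x, y; \mu) := \frac{d^2(x, \mu) + d^2(y, \mu) - d^2(x, y)}{2 d(x, \mu) d(y, \mu)},
\end{align*}
with $C(x, y; \mu) := 0$ when $\mu \in \{x, y\}$. In a Hilbert space, $C$ is the inner product of two signs, and \eqref{eq:depth} becomes the classical expression
\begin{align}\label{eq:hilbert}
    D(\mu; P) = 1 - \| \E\{\mathrm{sgn}(X - \mu)\} \|^2.
\end{align}
The depth then records the slope of a convex function that is linear in $P$. For other metrics the expectation in \eqref{eq:depth} need not factor, and this structure is lost. To our knowledge, the characterization problem for \eqref{eq:depth} has not been settled on any non-Hilbertian normed space or any curved geodesic space.

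We settle it in standard sample spaces for functional, directional and tree-valued data. The answer depends on the space, and it does not follow the answer for the mean distance function $\mu \mapsto \E\{d(X, \mu) - d(X, \mu_0)\}$, which underlies energy statistics \citep{lyons2013}. In $L_1[0,1]$, the mean distance sees only the marginal laws of the values $X(t)$, yet the depth determines the full law of $X$. On three half-lines joined at a point, the slopes of the mean distance determine the law, yet the depth does not.

Our contributions are as follows.
\begin{itemize}
    \item We prove the characterization property in $L_p[0,1]$ for all $1 \le p < \infty$, $p \neq 2$, with no assumptions on the distributions (Section \ref{subsec:lp}).
    \item We disprove it on every sphere $\mathbb{S}^q$, $q \geq 2$, with the arc length distance, even among positive real-analytic densities (Section \ref{subsec:sphere}).
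    \item We disprove it on the tree formed by three half-lines (Section \ref{subsec:tripod}).
    \item We prove it on spheres with the chordal distance (Section \ref{subsec:chordal}).
\end{itemize}
Section \ref{sec:consequences} gives two statistical consequences, and all proofs are in Appendix~\ref{sec:proofs}.

\section{The characterization property}\label{sec:property}

All spaces below are complete and separable, and all measures are Borel. The triangle inequality gives $|C| \leq 1$, so \eqref{eq:depth} is defined for every $P$. Since $C$ is symmetric in $x, y$,
\begin{align}\label{eq:polar}
    D(\mu; Q) - D(\mu; P) = \iint C(x, y; \mu) \, (P - Q)(dx) \, (P + Q)(dy).
\end{align}
The problem thus concerns the null space of an integral operator whose kernel depends on the unknown measure $P + Q$.

Distributions carried by the same two points $x \neq y$ will need separate treatment. They are distinguished by the identity
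\begin{align}\label{eq:two_points}
    D(x; P) = 1 - P(\{y\})^2.
\end{align}

Some structure on $\X$ is certainly needed for a positive result. Take four points, split into two pairs, with distance $\sqrt{3}$ within a pair and distance $1$ between the pairs. The uniform distributions on the two pairs both have depth $3/4$ at all four points. This example leaves very few places at which to evaluate the depth. The real question concerns spaces in which $\mu$ can move continuously around and between the observations.

\section{Four sample spaces}\label{sec:spaces}

\subsection{The space $L_p[0,1]$}\label{subsec:lp}

Let $\X$ be the real space $L_p[0,1]$ with $d(x, y) = \|x - y\|_p$. The case $p = 2$ is the classical spatial depth, and our first result covers all other finite exponents.

\begin{theorem}\label{theo:lp}
Let $1 \leq p < \infty$, $p \neq 2$, and let $P, Q$ be any probability distributions on $L_p[0,1]$. If $D(\mu; P) = D(\mu; Q)$ for all $\mu \in L_p[0,1]$, then $P = Q$.
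\end{theorem}

The proof evaluates the depth at rapidly oscillating functions $\mu$. After an analytic continuation and a passage to the limit, the term $d^2(X_1, X_2)$ disappears and a product of two expectations remains. The following lemma shows that this product is enough.

\begin{lemma}\label{lem:product}
Let $0 < \lambda \leq 1$ and let $P, Q$ be distributions on $\R^n$ with finite moments of order $2\lambda$. Assume that, for all $u \in \R^n$ and $h > 0$, the quantity
\begin{align*}
    \E\{ (|Y - u|^2 + h^2)^{\lambda} \} \, \E\{ (|Y - u|^2 + h^2)^{-\lambda} \}
\end{align*}
is the same for $Y \sim P$ and $Y \sim Q$. Then either $P = Q$, or $P + Q$ is carried by two points.
\end{lemma}

The proofs borrow three ideas. The use of the Fourier transform of $|u|^p$ for non-even $p$ comes from the theory of $L_p$-isometries and of linear potentials in Banach spaces \citep{rudin1976, linde1986, gorin1987}. Averaging Busemann functions over the boundary of hyperbolic space is familiar from the conformal barycenter \citep{douady1986}. Proving uniqueness by following gradient lines is the method used by \cite{boulmezaoud2018} for convex functions with equal slopes.

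\subsection{Unit sphere with the arc length distance}\label{subsec:sphere}

Let $\mathbb{S}^q \subset \R^{q+1}$ carry the metric $d(x, y) = \arccos \langle x, y \rangle$. The case $q = 9$ is the setting of the outlier detection study in \cite{virta2023}.

\begin{theorem}\label{theo:sphere}
Let $q \geq 2$. For every sufficiently large even integer $n$, there are distributions $P \neq Q$ on $\mathbb{S}^q$ such that
\begin{enumerate}
    \item[(i)] $D(\mu; P) = D(\mu; Q)$ for all $\mu \in \mathbb{S}^q$,
    \item[(ii)] $P$ and $Q$ have strictly positive real-analytic densities,
    \item[(iii)] $Q$ is the image of $P$ under a rotation by the angle $\pi/n$ in a coordinate plane.
\end{enumerate}
\end{theorem}

To describe the construction, let $dx$ denote the uniform distribution and put
\begin{align*}
    T_m f(\mu) := \iint C(x, y; \mu) f(x) m(y) \, dx \, dy.
\end{align*}
By \eqref{eq:polar}, we need $m > 0$ and a non-zero $f$ of mean zero with $T_m f = 0$. Fix a unit vector $e$, let $z(x) := \langle x, e \rangle$, and write $\partial f := \langle \nabla z, \nabla f \rangle$. We take $m$ to be a linear combination of $1$ and $z^2$. The next lemma makes $T_m$ a tridiagonal matrix in a suitable family of spherical harmonics, and $f$ is obtained from an eigenvector.

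\begin{lemma}\label{lem:operator}
Let $q \geq 2$ and let $\rho$ be the distance from a fixed point to a uniformly distributed point of $\mathbb{S}^q$. Define
\begin{align*}
    b := \frac{\E(\sin^2\rho / \rho)}{q(q+2)}, \quad c := \frac{\E(\cos^2\rho / \rho)}{q}, \quad \theta := \frac{2}{\pi (q+1)^2},
\end{align*}
and $\gamma := c + (q+2) b - (q+1)\theta$.
\begin{enumerate}
    \item[(i)] We have $\gamma > 0$, $0 < b < \theta < c$ and $c \neq 3b$.
    \item[(ii)] For large even $\ell$ there are numbers $\tau_\ell > 0$, of exact order $\ell^{-q-1}$, such that every spherical harmonic $Y$ of degree $\ell$ satisfies $T_1 Y = \tau_\ell Y$ and
    \begin{align*}
        \frac{\gamma}{\tau_\ell} T_{z^2} Y ={}& \{b - \theta + o(1)\} Y + \{c - b + o(1)\} z^2 Y \\
        & - \{2b + o(1)\} \ell^{-2} \partial^2 Y + o(1) \ell^{-1} z \partial Y.
    \end{align*}
    Each $o(1)$ is a real number that depends only on $q$ and $\ell$ and tends to zero as $\ell \to \infty$.
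\end{enumerate}
\end{lemma}

The resulting distributions are antipodally symmetric. All such distributions share the mean distance function $\E\{d(X, \mu)\} \equiv \pi/2$, but this does not explain Theorem \ref{theo:sphere}. Indeed, $\tau_\ell > 0$ shows that the depth does respond to symmetric perturbations of the uniform distribution.

\subsection{The tripod}\label{subsec:tripod}

The tripod consists of three copies of $[0, \infty)$, called legs, joined at their common origin $o$ and equipped with the path metric. It is the simplest space of phylogenetic trees. It is also a Hadamard space, so its geodesics are unique and its distance functions are convex. These properties do not suffice for characterization.

\begin{theorem}\label{theo:tripod}
There are distributions $P \neq Q$ on the tripod such that $D(\mu; P) = D(\mu; Q)$ for all $\mu$. They have equal atoms at $o$ and positive continuous densities on the three open legs.
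\end{theorem}

The distributions spread their mass over many scales, with the third leg running out of mass before the other two.

\subsection{Unit sphere with the chordal distance}\label{subsec:chordal}

For directional data, a change of metric removes the failure in Theorem \ref{theo:sphere}.

\begin{theorem}\label{theo:chordal}
Let $\X$ be the unit sphere of a separable real Hilbert space of dimension at least two, with $d(x, y) = \|x - y\|$. Then $D$ has the characterization property on $\X$.
\end{theorem}

Here the depth has the form \eqref{eq:hilbert}, but it is known only on the sphere. Theorem \ref{theo:chordal} is therefore not a special case of characterization in the ambient space.

\section{Statistical consequences}\label{sec:consequences}

Let $P_n, Q_n$ be the empirical distributions of random samples of size $n$ from $P$ and $Q$. Fix a dense sequence $\mu_1, \mu_2, \ldots$ in $\X$ and put
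\begin{align*}
    \Delta_n := \sum_{j=1}^\infty 2^{-j} |D(\mu_j; P_n) - D(\mu_j; Q_n)|.
\end{align*}

\begin{corollary}\label{cor:consequences}
\begin{enumerate}
    \item[(i)] Let $\X$ be as in Theorem \ref{theo:lp} or Theorem \ref{theo:chordal}, and let $P, Q$ have no atoms. The probability that $\Delta_n > n^{-1/4}$ tends to $0$ if $P = Q$ and to $1$ if $P \neq Q$.
    \item[(ii)] Let $P, Q$ be as in Theorem \ref{theo:sphere}, with equal prior probabilities. Every classifier that depends on $x$ only through $(D(x; P), D(x; Q))$ has error probability $1/2$, whereas the Bayes error is below $1/2$.
\end{enumerate}
\end{corollary}

Part (i) gives a consistent two-sample test without moment conditions. Part (ii) shows that, with the arc length distance, population DD-classification can be no better than guessing, whichever rule is fitted to the depths.

\section{Discussion}

Several natural cases remain open. The proof of Theorem \ref{theo:lp} uses arbitrarily fine oscillations, so it does not cover the $L_p$-distances on a fixed finite-dimensional space. Theorem \ref{theo:sphere} leaves out the circle. Theorem \ref{theo:tripod} rules out a general result for Hadamard spaces, but does not decide smooth ones such as hyperbolic space.

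Our counterexamples are exact but not quantitative. On the sphere the two densities differ by a high-frequency term, and on the tripod the distributions have very heavy tails. It would be useful to know how far apart two distributions with the same depth function can be on these spaces.

\appendix

\section{Proofs}\label{sec:proofs}

\begin{proof}[Proof of Lemma \ref{lem:product}]
Put $\sigma := P - Q$ and $M := P + Q$, and assume that $M$ is not carried by two points. Regard $w = (u, h)$ as a point of the hyperbolic upper half-space, with metric $(|du|^2 + dh^2)/h^2$. All gradients, Hessians and Laplacians in this proof refer to this metric.

Let $\varphi_w(y) := |y - u|^2 + h^2$. Then $\beta_y(w) := \log\{\varphi_w(y)/h\}$ is the Busemann function of the boundary point $y$. For a unit tangent vector $v$ at $w$, and $a = a(y) := \langle \nabla \beta_y, v \rangle$, it satisfies
\begin{align*}
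    |\nabla \beta_y| = 1, \qquad \mathrm{Hess} \, \beta_y(v, v) = 1 - a^2.
\end{align*}
Moreover, $a^2 = 1$ only if $y$ is one of the two end points of the geodesic tangent to $v$. Define
\begin{align*}
    M_\pm(w) := \int e^{\pm \lambda \beta_y(w)} M(dy), \qquad \sigma_\pm(w) := \int e^{\pm \lambda \beta_y(w)} \sigma(dy).
\end{align*}
The derivatives of $\beta_y$ are bounded uniformly in $y$, so the moment condition allows differentiation under the integrals. Hence $M_\pm$ and $\sigma_\pm$ solve $\Delta F = (\lambda^2 \pm n \lambda) F$.

The hypothesis says that $\sigma_+ M_- + \sigma_- M_+ = 0$. Thus $\chi := \sigma_+/M_+ = -\sigma_-/M_-$ is a ratio of eigenfunctions in two ways, and
\begin{align*}
    \Delta \chi + 2 \langle \nabla \log M_\pm, \nabla \chi \rangle = 0
\end{align*}
for both signs. Subtracting the two equations gives
\begin{align}\label{eq:first_integral}
    \langle \nabla f, \nabla \chi \rangle = 0, \qquad f := \log (M_+/M_-).
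\end{align}

Let $\E_\pm$ denote expectation under $e^{\pm \lambda \beta_y(w)} M(dy)/M_\pm(w)$. Then $df(v) = \lambda(\E_+ a + \E_- a)$ and
\begin{align*}
    \mathrm{Hess} f(v, v) = \lambda \E_+(1 - a^2) + \lambda \E_-(1 - a^2) + \lambda^2 \{ \mathrm{Var}_+(a) - \mathrm{Var}_-(a) \}.
\end{align*}
At a critical point of $f$ we have $(\E_+ a)^2 = (\E_- a)^2$, so
\begin{align*}
    \mathrm{Hess} f(v, v) = \lambda (1 - \lambda) \E_+(1 - a^2) + \lambda (1 + \lambda) \E_-(1 - a^2).
\end{align*}
This is positive because $M$ is not carried by two points. The critical points are therefore isolated, and there are at most countably many.

Follow the flow of $-\nabla f$ from any point $w_0$. It exists for all times since $|\nabla f| \leq 2\lambda$. Along it $f$ is non-increasing and, by \eqref{eq:first_integral}, $\chi$ is constant. Let $w_*$ be an accumulation point of the trajectory, as time tends to infinity, in the closed half-space together with $\infty$. There are three cases.

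If $w_*$ is an interior point, then it is a critical point of $f$, and $\chi(w_0) = \chi(w_*)$.

If $w_* = (\xi, 0)$, write
\begin{align*}
    e^{f(w)} = \frac{\int \varphi_w^\lambda \, dM}{\int (h^2/\varphi_w)^\lambda \, dM}.
\end{align*}
As $w \to w_*$, the numerator has a positive limit and the upper limit of the denominator is at most $M(\{\xi\})$. Since $f$ is bounded above on the trajectory, $\xi$ is an atom of $M$. In addition,
\begin{align*}
    \chi(w_0) = \frac{\int |y - \xi|^{2\lambda} \sigma(dy)}{\int |y - \xi|^{2\lambda} M(dy)}.
\end{align*}

Finally, as $w \to \infty$, we have $\varphi_w(y)/(|u|^2 + h^2) \to 1$ with the eventual bound $2 + 2|y|^2$. Since $\sigma$ has total mass zero, $\chi(w) \to 0$. So $\chi(w_0) = 0$ if $w_* = \infty$.

The continuous function $\chi$ thus takes at most countably many values. It is constant, and its limit at $\infty$ shows that it is zero. Consequently $\sigma_- = 0$, and
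\begin{align*}
    \iint (|y - u|^2 + 1)^{-\lambda} \sigma(dy) \sigma(du) = 0.
\end{align*}
The kernel is a positive mixture of Gaussian kernels, whose Fourier transforms are positive. Hence $\sigma = 0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:lp}]
Put $\lambda := 1/p$ and $M := P + Q$. We call $p$ even if $p \in \{4, 6, \ldots\}$.

\textit{Step 1: test functionals.} Let $\mathcal{F}$ consist of the convolutions $|\cdot|^p * \psi$ with $\psi \in C_c^\infty(\R)$ and $\int \psi = 0$. If $p$ is even, then $\mathcal{F}$ contains every quadratic polynomial, because the moments of $\psi$ of orders $1, \ldots, p$ can be prescribed freely.

If $p$ is not even, then $\mathcal{F} \cap C_0(\R)$ is uniformly dense in $C_0(\R)$. To see this, take $\psi = \eta^{(N)}$ with $\eta \in C_c^\infty(\R)$ and $N > p + 1$. The convolution is $O(|u|^{p-N})$ at infinity, and its Fourier transform at $\omega \neq 0$ is
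\begin{align*}
    -2 \Gamma(p + 1) \sin(\pi p/2) |\omega|^{-p-1} (i\omega)^N \hat{\eta}(\omega),
\end{align*}
which is non-zero for a suitable $\eta$. A finite signed measure annihilating all these functions and their translates has Fourier transform zero away from the origin, so it vanishes. The Hahn--Banach theorem gives the claim.

Call a functional $\varphi$ \textit{admissible} if $\inf \varphi > 0$ and
\begin{align*}
    \varphi(x) = b + \int_0^1 f_t(x(t)) \, dt, \qquad f_t = |\cdot|^p * \psi_t \in \mathcal{F},
\end{align*}
where $b \in \R$ and $t \mapsto \psi_t$ is constant on each interval of a finite partition of $[0,1]$. For non-even $p$ we also require $f_t \in C_0(\R)$, so that $\varphi$ is bounded. For even $p$ we require $f_t$ to be quadratic with positive leading coefficient, so that $\varphi(x)$ is comparable to $1 + \|x\|_2^2$.

\textit{Step 2: analytic continuation.} Fix an admissible $\varphi$. Let $\xi$ be the uniform density on a symmetric interval containing the supports of all $\psi_t$, and set
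\begin{align*}
    a(x) := 1 + \int_0^1 \!\! \int |x(t) - v|^p \xi(v) \, dv \, dt, \qquad r_z := (a + z\varphi)^\lambda.
\end{align*}
By Jensen's inequality, $a(x) \geq 1 + \|x\|_p^p$. For small $z \geq 0$, the function $\xi + z\psi_t$ is a probability density. Let $q_t$ be its quantile function, and define
\begin{align*}
    \mu_j(t) := q_t(jt - \lfloor jt \rfloor) + \{j(1 + zb)\}^\lambda \, \mathbb{I}(t \leq 1/j).
\end{align*}
Then $\|x - \mu_j\|_p \to r_z(x)$ for every $x$. For step functions $x$ this follows by periodic averaging, and it extends to all $x$ because both sides are $1$-Lipschitz. Let
\begin{align*}
    C_z(x, y) := \frac{r_z(x)^2 + r_z(y)^2 - \|x - y\|_p^2}{2 r_z(x) r_z(y)}.
\end{align*}
For small $z \geq 0$ this is the limit of $C(x, y; \mu_j)$. Thus $|C_0| \leq 1$ and, by dominated convergence,
\begin{align}\label{eq:continued}
    \E_P \{ C_z(X_1, X_2) \} = \E_Q \{ C_z(X_1, X_2) \}.
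\end{align}

For complex $z$ with $\mathrm{Re} \, z > 0$ we have $|r_z| \geq r_0 \geq 1$ and $|r_z - r_0| \leq |z| \varphi a^{\lambda - 1}$. The function $\varphi a^{\lambda - 1}$ is bounded. For even $p$ this holds because $\varphi = O(a^{2\lambda})$ and $3\lambda \leq 1$. Comparing the numerators of $C_z$ and $C_0$, we see that $C_z$ is bounded in $(x, y)$, locally uniformly in $z$. Both sides of \eqref{eq:continued} are therefore holomorphic in the right half-plane, and \eqref{eq:continued} holds for all $z > 0$.

\textit{Step 3: the limit $z \to \infty$.} Under either distribution,
\begin{align*}
    \E\{C_z(X_1, X_2)\} = \E \left\{ C_0(X_1, X_2) \frac{r_0(X_1) r_0(X_2)}{r_z(X_1) r_z(X_2)} \right\} + G(z, \varphi) \, \E\{ (a/z + \varphi)^{-\lambda} \},
\end{align*}
where
\begin{align*}
    G(z, \varphi) := \E\{ (a/z + \varphi)^\lambda - (a/z)^{2\lambda} (a/z + \varphi)^{-\lambda} \}
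\end{align*}
is finite because $r_z - r_0$ is bounded. The term containing $C_0$ tends to zero by dominated convergence. The integrand of $G$ lies in $[0, 2\varphi^\lambda]$ and tends to $\varphi^\lambda$, so $G(z, \varphi) \to \E(\varphi^\lambda) \in (0, \infty]$. Hence
\begin{align}\label{eq:asymptotic}
    G_P(z, \varphi) \{ \E_P(\varphi^{-\lambda}) + o(1) \} = G_Q(z, \varphi) \{ \E_Q(\varphi^{-\lambda}) + o(1) \} + o(1).
\end{align}
In particular, $\E_P(\varphi^\lambda)$ and $\E_Q(\varphi^\lambda)$ are both finite or both infinite. This leaves two cases.

\textit{Case A: $p$ is not even, or $\int \|x\|_2^{2\lambda} M(dx) < \infty$.} Then every admissible $\varphi$ satisfies
\begin{align}\label{eq:product}
    \E_P(\varphi^\lambda) \E_P(\varphi^{-\lambda}) = \E_Q(\varphi^\lambda) \E_Q(\varphi^{-\lambda}).
\end{align}
For non-even $p$ and $b > 0$, this extends to all non-negative bounded continuous $f_t$, piecewise constant in $t$. Indeed, use the density from Step 1 for compactly supported $f_t$, and then pass to increasing limits.

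\textit{Case B: $p$ is even and $\int \|x\|_2^{2\lambda} M(dx) = \infty$.} Then $G_P$ and $G_Q$ both diverge, for every admissible $\varphi$. The derivative of the integrand of $G$ with respect to $\varphi$ lies between $0$ and $2\lambda (\inf \varphi)^{\lambda - 1}$. So $G(z, \varphi + s) - G(z, \varphi)$ is bounded in $z$ for each constant $s \geq 0$. Applying \eqref{eq:asymptotic} to $\varphi + s$, with the same $a$, gives
\begin{align*}
    \frac{\E_Q\{(\varphi + s)^{-\lambda}\}}{\E_P\{(\varphi + s)^{-\lambda}\}} = \lim_{z \to \infty} \frac{G_P(z, \varphi)}{G_Q(z, \varphi)}.
\end{align*}
The left side is thus independent of $s$, and it tends to $1$ as $s \to \infty$. Since $\Gamma(\lambda)(\varphi + s)^{-\lambda} = \int_0^\infty v^{\lambda - 1} e^{-v(\varphi + s)} dv$, the uniqueness of Laplace transforms yields
\begin{align}\label{eq:laplace}
    \E_P(e^{-\varphi}) = \E_Q(e^{-\varphi}).
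\end{align}

\textit{Step 4: point evaluations.} Extend each $x$ by zero outside $[0,1]$. Use the jointly measurable version $x(t) := \lim_k k \int_t^{t + 1/k} x$, set to zero where no finite limit exists. By Lebesgue's differentiation theorem and Fubini's theorem, there is a set $\Omega \subset (0,1)$ of full measure such that, for each $t \in \Omega$,
\begin{align*}
    k \int_t^{t + 1/k} |x(s) - x(t)|^p \, ds \to 0 \quad \mbox{for $M$-almost every $x$.}
\end{align*}
In Case A with even $p$, let $x^*(t) := \sup_k k \int_t^{t + 1/k} x^2$. Since $\lambda < 1$, the weak-type maximal inequality bounds $\int_0^1 (x^*)^\lambda$ by a constant times $\|x\|_2^{2\lambda}$. In this case we may therefore also assume that $\int x^*(t)^\lambda M(dx) < \infty$ for $t \in \Omega$.

Let $T$ be the identity for even $p$ and $T := \arctan$ otherwise. Fix $t_1, \ldots, t_n \in \Omega$, $u \in \R^n$ and $h > 0$, and put $Y(x) := (T(x(t_i)))_{i \leq n}$. The functionals
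\begin{align*}
    \varphi_k(x) := h^2 + \sum_{i=1}^n k \int_{t_i}^{t_i + 1/k} \{T(x(t)) - u_i\}^2 \, dt + \frac{1}{k} \int_0^1 T(x(t))^2 \, dt
\end{align*}
converge $M$-almost everywhere to $|Y - u|^2 + h^2$. In Case A, they satisfy \eqref{eq:product} for large $k$, and $\sup_k \varphi_k^\lambda$ is $M$-integrable. Thus Lemma \ref{lem:product} applies to the two laws of $Y$. In Case B, \eqref{eq:laplace} shows that these laws have the same convolution with a Gaussian density, so they coincide. In both cases, the two laws of $Y$ either coincide or are carried by a common set of two points.

\textit{Step 5: conclusion.} Draw $t_1, t_2, \ldots$ independently and uniformly from $[0,1]$. By the law of large numbers and Fubini's theorem, some realization lies in $\Omega$ and satisfies, for $M$-almost every $x$,
\begin{align*}
    \frac{1}{n} \sum_{i=1}^n \mathbb{I}(t_i \in J) x(t_i) \to \int_J x \quad \mbox{for all dyadic intervals $J$.}
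\end{align*}
As $x$ is the $L_p$-limit of its dyadic averages, it is $M$-almost everywhere a measurable function of $(x(t_i))_{i \geq 1}$. If the laws in Step 4 coincide for all $n$, then $P = Q$. Otherwise they differ for all large $n$, and so are carried by two points for all $n$. Then $M$ itself is carried by two points, and \eqref{eq:two_points} gives $P = Q$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:operator}]
\textit{Step 1: part (i).} The density of $\rho$ is proportional to $\sin^{q-1}\rho$. By symmetry, $1/\rho$ can be replaced in the expectations by
\begin{align*}
    \frac{\pi}{2\rho(\pi - \rho)} = \frac{\psi(\rho)}{\sin\rho}, \qquad \psi(\rho) := \frac{2}{\pi} \prod_{k \geq 1} \left\{ 1 - \frac{(\pi - 2\rho)^2}{(2k+1)^2 \pi^2} \right\},
\end{align*}
where we used the product formula for the cosine. The left side is at least $2/\pi$. The function $\psi$ increases with $\sin\rho$, from $1/2$ to $2/\pi$. Therefore
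\begin{align*}
    \gamma = \frac{\E(1/\rho)}{q} - \frac{2}{\pi(q+1)} > 0, \qquad c \geq \frac{2}{\pi q(q+1)} > \theta.
\end{align*}
Also $\E(\sin\rho) \leq \{q/(q+1)\}^{1/2} < q(q+2)/(q+1)^2$, which together with $\psi \leq 2/\pi$ gives $b < \theta$. Finally,
\begin{align*}
    \frac{c}{b} = (q+2) \frac{\int_0^\pi \psi(\rho) \cos^2\rho \, \sin^{q-2}\rho \, d\rho}{\int_0^\pi \psi(\rho) \sin^2\rho \, \sin^{q-2}\rho \, d\rho}.
\end{align*}
For constant $\psi$, the last ratio would equal $1/(q-1)$. If $q \geq 3$, the monotonicity of $\psi$ and Chebyshev's association inequality give $c/b \leq (q+2)/(q-1) < 3$. If $q = 2$, the bounds on $\psi$ give $c/b \geq \pi > 3$.

\textit{Step 2: radial kernels.} We use standard facts on spherical harmonics, see \cite{daixu2013}. For a bounded function $F$ of $r \in (0, \pi)$, let $[F]$ be the integral operator with kernel $F(d(\mu, x))$. By the Funk--Hecke formula, $[F]$ multiplies harmonics of degree $\ell$ by a number $\hat{F}(\ell)$, and $|\hat{F}(\ell)| \leq \E|F(\rho)|$.

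Let $\Rem(a)$ be the class of smooth $F$ with $F^{(j)}(r) = O(\sin^{a-j} r)$ for all $j \geq 0$. For $a > 0$,
\begin{align}\label{eq:decay}
    F \in \Rem(a) \quad \mbox{implies} \quad \hat{F}(\ell) = O(\ell^{-q-a}).
\end{align}
Indeed, split $F$ by a smooth cutoff at $\sin r \approx 1/\ell$. The part near the poles has $L_1$-norm $O(\ell^{-q-a})$. Applying $\Delta^k$, $2k > q + a$, to the other part gives a function of $L_1$-norm $O(\ell^{2k-q-a})$, and multiplies its eigenvalue by $\{-\ell(\ell + q - 1)\}^k$.

Put $t := \cos r$. Write $F \equiv \tilde{F} \bmod \Rem(a)$ if $F - \tilde{F}$ is a polynomial in $t$ plus a member of $\Rem(a)$. Polynomials do not affect $\hat{F}(\ell)$ for large $\ell$. For $a > -2$, integration in $t$ turns a congruence modulo $\Rem(a)$ into one modulo $\Rem(a + 2)$, since a polynomial can match given constants at $t = \pm 1$ to any order.

The model singularity is $\chi(r) := 2\sin(r/2) = (2 - 2t)^{1/2}$. By Rodrigues' formula, $\Lambda_\ell := -\hat{\chi}(\ell)$ is a positive constant times $\Gamma(\ell - 1/2)/\Gamma(\ell + q + 1/2)$, and so has exact order $\ell^{-q-1}$. For even $\ell$, the kernel $\chi(\pi - r)$ has the same eigenvalue as $\chi$. From $\Delta \chi^3 = 3(q+1)\chi - \frac{3}{4}(2q+1)\chi^3$ we get
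\begin{align}\label{eq:cube}
    \ell^2 \widehat{\chi^3}(\ell) = \{3(q+1) + o(1)\} \Lambda_\ell.
\end{align}

\textit{Step 3: singularities of the kernel.} Fix orthonormal vectors $\mu, u, v$, and let $y_0, y_1, y_2$ be the corresponding coordinates of a uniformly distributed point $y$. Write $y = \mu \cos\rho + \omega \sin\rho$, $\omega_1 := \langle \omega, u \rangle$ and $x_r := \mu \cos r + u \sin r$. For $g = y_i y_j$, define $K_{ij}(r) := \E\{C(x_r, y; \mu) g\}$. Then
\begin{align}\label{eq:K}
    2r K_{ij}(r) = r^2 \E(g/\rho) + \E(g\rho) - G(r), \qquad G(r) := \E\{ d^2(x_r, y) g/\rho \}.
\end{align}
We claim that $G$ is smooth on $(0, \pi)$ and that, for $k \geq 1$,
\begin{align}\label{eq:G_bounds}
    G^{(k)}(r) = \begin{cases} O(1 + r^{5/2 - k}), & r \leq \pi/2, \\ O(1 + (\pi - r)^{3/2 - k}), & r \geq \pi/2. \end{cases}
\end{align}

The function $d^2(x_r, y)$ is singular only at $y = -x_r$, and its $k$th derivative in $r$ is $O(d(y, -x_r)^{1-k})$. Let $y_*$ be the one of $\pm\mu$ nearest to $-x_r$. Its distance from $-x_r$ is $\delta := \min(r, \pi - r)$. Near $y_*$, the derivatives of $g/\rho$ of order $k \geq 0$ are $O(d(y, y_*)^{a-k})$, where $a = -1$ if $y_* = \mu$ and $a = 0$ if $y_* = -\mu$.

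Split $g/\rho$ into three parts by smooth cutoffs, held fixed while differentiating. The first part is supported within $\delta/2$ of $y_*$, the second within $\pi/4$ of $-y_*$, and the third vanishes within $\delta/4$ of $y_*$ and within $\pi/8$ of $-y_*$. For the first two parts, differentiate $d^2(x_r, y)$. They contribute $O(\delta^{q+a+1-k})$ and $O(1)$. For the third, rotate $y$ together with $x_r$, so that the derivatives fall on the smooth factor. These derivatives have integral zero, so we may replace $d^2(x_r, y)$ by $d^2(x_r, y) - \pi^2$, which is $O(d(y, y_*))$ on their support. The contribution is $O(\int_{\delta/4}^\pi s^{q+a-k} ds)$. Since $q \geq 2$, these three bounds prove \eqref{eq:G_bounds}.

Further, $G$ is $C^1$ on $\R$ and $C^2$ near $0$, and these derivatives can be taken under the integral. This holds because $1/\rho$ and $1/d(y, -x_r)$ are uniformly integrable for $q \geq 2$, and their singularities are separated for small $r$. At $r = 0$, the first two derivatives of $d^2(x_r, y)$ are
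\begin{align*}
    -2\rho\omega_1 \qquad \mbox{and} \qquad 2\{\omega_1^2 + (1 - \omega_1^2) \rho \cot\rho\}.
\end{align*}

For $g = y_i^2$, the reflection $y_1 \mapsto -y_1$ gives $G'(0) = G'(\pi) = 0$, and the reflection $y_0 \mapsto -y_0$ removes the cotangent term from $G''(0)$. Also $G(0) = \E(g\rho)$ and $G(\pi) = \E\{(\pi - \rho)^2 g/\rho\}$. Taylor expansion in \eqref{eq:K}, with remainders controlled by \eqref{eq:G_bounds}, now gives $K_{ii}(0+) = 0$, $K_{ii}(\pi) = 1/(q+1)$ and
\begin{align}\label{eq:Kii}
    K_{ii} \equiv \alpha_i \chi(r) - \beta_i \chi(\pi - r) \mod \Rem(3/2),
\end{align}
where
\begin{align*}
    \alpha_i := \frac{1}{2} \E\{(1 - \omega_1^2) y_i^2/\rho\}, \qquad \beta_i := \E(y_i^2/\rho) - \frac{1}{\pi(q+1)}.
\end{align*}
For $g = y_0 y_1$, the same reflections show that $\E(g/\rho)$, $\E(g\rho)$, $G(0)$, $G'(0)$, $G''(0)$ and $G(\pi)$ all vanish. Hence
\begin{align}\label{eq:K01}
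    K_{01}/\sin r \equiv 0 \mod \Rem(1/2).
\end{align}

By \eqref{eq:decay} and \eqref{eq:Kii}, $\hat{K}_{ii}(\ell) = \{\kappa_i + o(1)\} \Lambda_\ell$ for even $\ell$, where $\kappa_i := \beta_i - \alpha_i$. The vector $\omega$ is uniform on a sphere in $\R^q$ and independent of $\rho$. Its second and fourth moments give $\beta_1 = \beta_2$, $\alpha_1 - \alpha_2 = -b$ and
\begin{align*}
    \kappa_0 = \frac{q+1}{2}(c - \theta), \qquad \kappa_2 = \frac{q+1}{2}(b - \theta) + b, \qquad \kappa_1 = \kappa_2 + b.
\end{align*}
Since $T_1 = [K_{00} + K_{11} + (q-1)K_{22}]$, its eigenvalues for even $\ell$ are
\begin{align}\label{eq:tau}
    \tau_\ell = \left\{ \frac{q+1}{2}\gamma + o(1) \right\} \Lambda_\ell.
\end{align}

\textit{Step 4: the operator $T_{z^2}$.} Decompose $e$ along $\mu$, $u$ and their orthogonal complement. With $z = z(\mu)$, the kernel of $T_{z^2}$ at $(\mu, x_r)$ is
\begin{align*}
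    K_{22} + z^2 (K_{00} - K_{22}) + \langle e, u \rangle^2 (K_{11} - K_{22}) + 2z \langle e, u \rangle K_{01}.
\end{align*}
As a function of $\mu$, the inner product $t = \langle \mu, x \rangle$ satisfies $\partial t = \langle e, u \rangle \sin r$ and $\partial^2 t = -(1 - z^2) t - z \partial t$. With primes now denoting derivatives in $t$, choose $F_1, F_2$ such that
\begin{align*}
    F_1'' = (K_{11} - K_{22})/\sin^2 r, \qquad F_2' = K_{01}/\sin r.
\end{align*}
The difference $K_{11} - K_{22}$ vanishes at both end points. Thus \eqref{eq:Kii} gives $F_1'' \equiv -b/\chi \bmod \Rem(-1/2)$. Integrating this and \eqref{eq:K01}, we obtain
\begin{align*}
    t F_1' \equiv b\chi \bmod \Rem(3/2), \quad F_1 \equiv -\tfrac{b}{3}\chi^3 \bmod \Rem(7/2), \quad F_2 \equiv 0 \bmod \Rem(5/2).
\end{align*}
In particular, $F_1(\langle \mu, x \rangle)$ is $C^2$ and $F_2(\langle \mu, x \rangle)$ is $C^1$ in $\mu$. The chain rule yields
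\begin{align*}
    T_{z^2} = [K_{22}] + z^2 [K_{00} - K_{22}] + (1 - z^2)[t F_1'] + \partial^2 [F_1] + z \partial [F_1 + 2F_2].
\end{align*}
By \eqref{eq:decay} and \eqref{eq:cube}, the eigenvalues of $[tF_1']$, $[F_1]$ and $[F_2]$ are, respectively,
\begin{align*}
    \{-b + o(1)\}\Lambda_\ell, \qquad \{-(q+1)b + o(1)\}\ell^{-2}\Lambda_\ell, \qquad o(\ell^{-1}\Lambda_\ell).
\end{align*}
Finally, $\kappa_2 - b = \frac{q+1}{2}(b - \theta)$ and $\kappa_0 - \kappa_2 + b = \frac{q+1}{2}(c - b)$. Division by \eqref{eq:tau} proves part (ii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:sphere}]
Let $e$ be the last coordinate vector and let $n$ be even. For $\ell \geq n$, let $Y_\ell$ be the $L_2$-normalization of
\begin{align*}
    \mathrm{Re}\{(x_1 + i x_2)^n\} \, C_{\ell - n}^{(n + (q-1)/2)}(z),
\end{align*}
where $C_k^{(\nu)}$ is a Gegenbauer polynomial. This is a spherical harmonic of degree $\ell$. The Gegenbauer recurrence reads
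\begin{align*}
    z Y_\ell = a_\ell Y_{\ell+1} + a_{\ell-1} Y_{\ell-1}, \qquad a_\ell^2 = \frac{(\ell - n + 1)(\ell + n + q - 1)}{(2\ell + q - 1)(2\ell + q + 1)}.
\end{align*}
Here $a_{n-1} = 0$, $a_n^2 = 1/(2n + q + 1)$ and $0 < a_\ell \leq 1$ for $\ell \geq n$. For fixed $n$, $a_\ell \to 1/2$. The identity $\Delta(zY) = z\Delta Y + 2\partial Y - qzY$ gives
\begin{align*}
    \partial Y_\ell = -\ell a_\ell Y_{\ell+1} + (\ell + q - 1) a_{\ell-1} Y_{\ell-1}.
\end{align*}
For large $n$, Lemma \ref{lem:operator} therefore shows that $\gamma T_{z^2} T_1^{-1}$ acts on $Y_n, Y_{n+2}, \ldots$ by a real tridiagonal matrix $J$, with
\begin{align*}
    J_{\ell,\ell} &= b - \theta + (c + b)(a_{\ell-1}^2 + a_\ell^2) + o(1), \\
    J_{\ell+2,\ell} &= a_\ell a_{\ell+1} \{c - 3b + o(1)\}, \\
    J_{\ell,\ell+2} &= a_\ell a_{\ell+1} \{c - 3b + o(1)\}.
\end{align*}
The error terms tend to zero as $\ell \to \infty$, uniformly in $n \leq \ell$.

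In particular, $J_{n,n} \to b - \theta$ as $n \to \infty$. By Lemma \ref{lem:operator}(i), every sufficiently large even $n$ satisfies $J_{\ell+2,\ell} J_{\ell,\ell+2} > 0$ for all even $\ell \geq n$, and
\begin{align}\label{eq:below}
    J_{n,n} < \min(0, E_*), \qquad E_* := \min(c, 3b) - \theta.
\end{align}
Fix such an $n$. Let $S$ be a positive diagonal matrix with $(S_{\ell+2}/S_\ell)^2 = J_{\ell+2,\ell}/J_{\ell,\ell+2}$. This ratio tends to $1$. The matrix $\tilde{J} := S^{-1} J S$ is symmetric, and its diagonal and off-diagonal entries converge to
\begin{align*}
    d_0 := \frac{c + 3b}{2} - \theta \qquad \mbox{and} \qquad d_1 := \frac{c - 3b}{4}.
\end{align*}
On square-summable sequences, $\tilde{J}$ is thus a compact perturbation of a constant tridiagonal matrix. By Weyl's theorem, the minimum of its essential spectrum is $d_0 - 2|d_1| = E_*$. The minimum of its spectrum is at most $J_{n,n}$. By \eqref{eq:below}, the latter minimum is an eigenvalue $-\varepsilon < \min(0, E_*)$. Let $v \neq 0$ be a real eigenvector.

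Since $d_0 + \varepsilon > 2|d_1|$, the eigenvalue equation gives $|v_\ell| \leq \kappa \max(|v_{\ell-2}|, |v_{\ell+2}|)$ for some $\kappa < 1$ and all large $\ell$. Hence $\sup_{j \geq \ell} |v_j|$ decays geometrically. So do the coefficients of
\begin{align*}
    f := \sum_{\ell = n, n+2, \ldots} \tau_\ell^{-1} S_\ell v_\ell Y_\ell.
\end{align*}
The uniform norms of the $Y_\ell$ grow at most polynomially. Therefore $f$ extends harmonically to a ball of radius greater than one and is real-analytic. It is non-zero, has mean zero, and satisfies $\gamma T_{z^2} f = -\varepsilon T_1 f$. That is, $T_m f = 0$ for $m := \varepsilon + \gamma z^2 > 0$.

Choose $\eta > 0$ with $\eta |f| < m$, and let $P, Q$ have densities $(m \pm \eta f)/\int m$. Their depths agree by \eqref{eq:polar}. Rotation by $\pi/n$ in the $(x_1, x_2)$-plane preserves $m$ and changes the sign of $f$, which proves (iii).
\end{proof}

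\begin{proof}[Proof of Theorem \ref{theo:tripod}]
\textit{Step 1: reduction to a fixed point.} Consider a distribution with no atoms outside $o$. Let $U_i(\tau)$ be the mass of leg $i$ beyond distance $e^\tau$. Let $L$ denote convolution with the logistic density $g(y) := e^y/(1 + e^y)^2$. Integration by parts shows that $LU_i(\tau)$ is the integral of $r/(r + e^\tau)$ over leg $i$, where $r$ is the distance from $o$.

Let $\mu$ lie on leg $i$ at distance $e^\tau$. If exactly one of $x, y$ lies beyond $\mu$, then $1 - C(x, y; \mu) = 2$. If $x, y$ lie one on each of the other two legs $j, k$, at distances $r, r'$ from $o$, then $1 - C = 2rr'/\{(r + e^\tau)(r' + e^\tau)\}$. For all other $x, y \neq \mu$, we have $1 - C = 0$. Thus the depth of $\mu$ is
\begin{align*}
    4 U_i (1 - U_i) + 4 \, LU_j \cdot LU_k,
\end{align*}
evaluated at $\tau$. The depth of $o$ depends only on the total masses of the legs.

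We seek $P$ and $Q$ with $U_1 = U_2 = U \pm \eta\alpha$ and $U_3 = V \mp \eta\beta$. Their depths agree outside $o$ if
\begin{align*}
    (1 - 2U)\alpha + LV \cdot L\alpha = LU \cdot L\beta, \qquad (1 - 2V)\beta = 2 \, LU \cdot L\alpha.
\end{align*}
Set $W := 2LU/(1 - 2V)$ and $\beta := W L\alpha$. It remains to solve
\begin{align}\label{eq:fixed}
    \alpha = K\alpha, \qquad K\alpha := \frac{LU \cdot L(W L\alpha) - LV \cdot L\alpha}{1 - 2U}.
\end{align}

\textit{Step 2: a family of positive operators.} Let $H(x) := 1/(1 + e^x)$. For $s \geq 0$ and small $\varepsilon > 0$, take
\begin{align*}
    U(\tau) := 0.37 \, H(\varepsilon\tau - s), \qquad V(\tau) := 0.1 \, H(\varepsilon\tau)^2,
\end{align*}
and write $K_s$ for the operator in \eqref{eq:fixed}. The logarithmic derivatives of $U$, $V$ and $W$ are bounded by $2\varepsilon$ in absolute value. In particular, $LU/U$ and $LV/V$ tend to $1$ as $\varepsilon \to 0$, uniformly in $\tau$ and $s$. The kernel of $K_s$ is
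\begin{align*}
    K_s(\tau, \tau + y) = \frac{LU(\tau) \int g(w) W(\tau + w) g(y - w) \, dw - LV(\tau) g(y)}{1 - 2U(\tau)}.
\end{align*}
Since $|g'| \leq g$, we have $g(y - w) \geq g(y) e^{-|w|}$. The numerator is therefore at least
\begin{align*}
    g(y) \left\{ 2 (LU)^2 \int g(w) e^{-(1 + 2\varepsilon)|w|} dw - LV \right\}.
\end{align*}
Now $2\int g(w) e^{-|w|} dw = 4\log 2 - 2 > 0.77$, whereas $V \leq 0.74 \, U^2$. Hence the kernel is positive for small $\varepsilon$ and all $s \geq 0$.

Using $g(y) \leq e^{-|y|}$, we also have, as $\varepsilon \to 0$,
\begin{align}\label{eq:frozen}
    K_s(\tau, \tau + y) = k(U(\tau), V(\tau); y) + o(1) e^{-|y|/2},
\end{align}
uniformly in $\tau, y, s$, where
\begin{align*}
    k(u, v; y) := \frac{1}{1 - 2u} \left\{ \frac{2u^2}{1 - 2v} (g * g)(y) - v g(y) \right\}.
\end{align*}
This function is even in $y$, and
\begin{align}\label{eq:mass}
    1 - \int k(u, v; y) \, dy = \frac{F(u, v)}{(1 - 2u)(1 - 2v)},
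\end{align}
with $F(u, v) := 1 - 2u - v - 2(u - v)^2$.

We record three facts about $F(U, V)$ as a function of $x = \varepsilon\tau$.
\begin{enumerate}
    \item[(a)] For $s = 0$, we have $0 \leq U - V \leq 0.27$, so $F(U, V) \geq F(0.37, 0.1) = 0.0142$ everywhere.
    \item[(b)] Since $F(0.37, 0) = -0.0138$, we can fix $s_1$ so large that $F(U, V) < 0$ for $s = s_1$ at $x = x_0 := s_1/2$.
    \item[(c)] There is $x_1$ such that $F(U, V) \geq 0.01$ for $|x| \geq x_1$ and all $s \in [0, s_1]$, because the limits at $-\infty$ and $\infty$ are $0.0142$ and $1$.
\end{enumerate}

\textit{Step 3: solving \eqref{eq:fixed}.} Let $\omega(\tau) := e^{-2\varepsilon|\tau|}$. We work in the Banach lattice of continuous functions with $\|\alpha\| := \sup |\alpha|/\omega < \infty$. There $K_s$ is bounded, positive and norm-continuous in $s$. For small $\varepsilon$, equations \eqref{eq:frozen} and \eqref{eq:mass} give $K_s \omega \leq 0.995 \, \omega$ wherever $F(U, V) \geq 0.01$.

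Let $\zeta: \R \to [0,1]$ be continuous and compactly supported, with $\zeta = 1$ on $|\varepsilon\tau| \leq x_1$. By (c), $\|(1 - \zeta)K_s\| < 1$. The operator $\zeta K_s$ is compact by the Arzel\`a--Ascoli theorem. Thus
\begin{align*}
    R_s := \{I - (1 - \zeta)K_s\}^{-1} \zeta K_s, \qquad 0 \leq s \leq s_1,
\end{align*}
is a continuous family of compact positive operators. Its spectral radius $r(s)$ is therefore continuous in $s$. By (a), $\zeta K_0 \omega \leq 0.995 \{I - (1 - \zeta)K_0\}\omega$. It follows that $R_0 \omega \leq 0.995 \, \omega$ and $r(0) < 1$.

By (b), \eqref{eq:frozen} and the positivity of the kernel, there are $\nu > 0$ and an even, compactly supported $k_0 \geq 0$ with $\int k_0 > 1$ such that, for all small $\varepsilon$,
\begin{align*}
    K_{s_1}(\tau, \tau + y) \geq k_0(y) \quad \mbox{whenever } |\varepsilon\tau - x_0| \leq \nu.
\end{align*}
Let $\phi(\tau) := \cos\{\pi(\varepsilon\tau - x_0)/(2\nu)\}$ on this interval and $\phi := 0$ elsewhere. The function $\phi$ dominates the untruncated cosine on $|\varepsilon\tau - x_0| \leq 3\nu$. For small $\varepsilon$ we therefore have
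\begin{align*}
    K_{s_1} \phi \geq \phi \int k_0(y) \cos\{\pi\varepsilon y/(2\nu)\} \, dy \geq \phi.
\end{align*}
Hence $R_{s_1} \phi \geq \phi$ and $r(s_1) \geq 1$.

Fix a sufficiently small $\varepsilon$ and choose $s$ with $r(s) = 1$. The theorem of \cite{krein1948} states that a positive spectral radius of a compact positive operator on a Banach lattice is an eigenvalue. So $R_s \alpha = \alpha$ for some $\alpha \neq 0$, which is equivalent to \eqref{eq:fixed}.

\textit{Step 4: the distributions.} By \eqref{eq:fixed} and $|g'| \leq g$, the functions $\alpha, \beta$ are continuously differentiable, and $\alpha, \alpha', \beta, \beta'$ are all $O(\omega)$. Both $-U'$ and $-V'$ are bounded below by positive multiples of $\omega$. For small $\eta > 0$, the functions $U \pm \eta\alpha$ and $V \mp \eta\beta$ thus have negative derivatives, and decrease to zero from $0.37$ and $0.1$, respectively. Placing the remaining mass $0.16$ at $o$ defines distributions $P \neq Q$. Their depths agree outside $o$ by Step 1, and at $o$ because the legs have the same masses under both.
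\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:chordal}]
Let $F_P(\mu) := \E_P\{\mathrm{sgn}(\mu - X)\}$ and suppose that $\|F_P\| = \|F_Q\|$ on $\X$. For a unit vector $v \perp \mu$, put $\mu_t := \mu \cos t + v \sin t$. The one-sided limits of $F_P(\mu_t)$ at $t = 0$ are $F_P(\mu) \pm P(\{\mu\}) v$. The average of their squared norms is $\|F_P(\mu)\|^2 + P(\{\mu\})^2$. Thus $P$ and $Q$ give equal masses to every point.

Let $g_P(\mu) := \E_P \|X - \mu\|$ and let $G_P(\mu)$ be the component of $F_P(\mu)$ orthogonal to $\mu$. On the unit sphere $\langle \mathrm{sgn}(\mu - x), \mu \rangle = \|x - \mu\|/2$, so
\begin{align*}
    \|G_P\|^2 + g_P^2/4 = \|G_Q\|^2 + g_Q^2/4.
\end{align*}
Since the atoms cancel, $u := g_P - g_Q$ has derivative $\langle G_P(\mu) - G_Q(\mu), v \rangle$ along $\mu_t$ at $t = 0$.

The function $u$ is bounded and continuous. For each $\varepsilon > 0$, the variational principle of \cite{ekeland1974} gives $\mu$ with $u(\mu) \geq \sup u - \varepsilon$ and $u(\mu') \leq u(\mu) + \varepsilon\|\mu' - \mu\|$ for all $\mu'$. At this point $\|G_P - G_Q\| \leq \varepsilon$, and so $u^2 \leq |g_P^2 - g_Q^2| \leq 8\varepsilon$. Hence $\sup u \leq 0$, and $u = 0$ by symmetry. It follows that $\iint \|x - y\| (P - Q)(dx)(P - Q)(dy) = 0$. For distributions with finite first moments on a separable Hilbert space, this implies $P = Q$ \citep{lyons2013}.
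\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:consequences}]
For (i), let $\Delta$ be $\Delta_n$ with $P, Q$ in place of $P_n, Q_n$. By dominated convergence, atomless distributions have continuous depth functions. Theorems \ref{theo:lp} and \ref{theo:chordal} thus show that $\Delta = 0$ exactly when $P = Q$. Since $|C| \leq 1$, the sample depth at a fixed point differs by at most $2/n$ from an unbiased U-statistic of variance at most $2/n$. Hence $\E|\Delta_n - \Delta| \leq 8/\sqrt{n}$, and Markov's inequality gives the claim.

For (ii), let $D$ be the common depth function and $R$ the rotation in Theorem \ref{theo:sphere}. Invariance under isometries gives $D(R\mu; Q) = D(\mu; P)$, so $D \circ R = D$. The pair $(D(X), D(X))$ therefore has the same law for $X \sim P$ and $X \sim Q$. The Bayes error is below $1/2$ because $P \neq Q$.
\end{proof}

\end{document}
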